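# Optimal Time Complexity for Local SGD with Communication-Computation Overlap and Sparse Model Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

LOSCAR-SGD (Maziane et al., 2026) combines local steps, sparse model averaging, communication-computation overlap and workers of unequal speed. Its known guarantee assumes a bounded second moment $G^2$ and has a drift term of order $G^2H^2/p^2$, where $H$ is the number of local steps and $p$ is the fraction of coordinates sent. We remove this assumption and reduce the drift to $\sigma^2H/p$, where $\sigma^2$ is the gradient variance. With one additional stepsize at the server, the drift disappears from the time complexity. We then prove that the better of this method and single-worker SGD is optimal up to an absolute constant for smooth non-convex problems in high dimension. The lower bound counts bits and applies to all randomized algorithms and all compressors on a fixed schedule. Earlier bandwidth lower bounds for homogeneous data covered zero-respecting algorithms with data-independent sparsification and lost polylogarithmic factors in the number of workers.

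## 1 Introduction

When $n$ workers train one model over a slow network, much of the running time goes to communication. There are three common remedies. With **local training**, workers take several steps between messages. With **sparsification**, a message carries only some coordinates. With **overlap**, workers compute while the message travels.

Maziane et al. (2026) introduced LOSCAR-SGD, which uses all three and lets faster workers take more steps. They proved convergence for smooth non-convex objectives with homogeneous data, assuming stochastic gradients with bounded second moment, and left the optimal time complexity open.

Settling that question requires both a better upper bound and a better lower bound. The strongest existing lower bounds (Tyurin, 2025, 2026) restrict the algorithm and the compressor, and they lose powers of $\log n$. Tyurin (2026) raises the removal of the logarithms, and the extension to all compressors and to algorithms that are not zero-respecting, as open directions. We address these questions for workers connected to a server. Table 1 summarizes the upper bounds.

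| Guarantee | Needs $G$ | Time beyond $\frac{\tau L\Delta\sigma^2}{n\varepsilon^2}$ |
|---|---|---|
| LOSCAR-SGD (Maziane et al., 2026) | yes | $\frac{\zeta}{p}\frac{L\Delta G}{\varepsilon^{3/2}}$ |
| LOSCAR-SGD (Theorem 4.1) | no | $\frac{\zeta}{p}\frac{L\Delta}{\varepsilon}+\sqrt{\frac{\tau\zeta}{p}}\frac{L\Delta\sigma}{\varepsilon^{3/2}}$ |
| With a server stepsize (Corollary 4.2) | no | $\frac{\zeta}{p}\frac{L\Delta}{\varepsilon}$ |

*Table 1: Time to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$, up to constants, for equal step times $\tau$, delay $\zeta\ge\tau$, $M=1$, $p\le1/2$ and $\varepsilon\le G^2$. The notation is defined in Sections 2 and 3.*

### 1.1 Contributions

- We analyze LOSCAR-SGD without a second-moment bound (Theorem 4.1). For $p\le1/2$, the drift term shrinks by a factor of at least $G^2H_{\max}/(6\sigma^2p)$.
- We show that a server stepsize removes the $\varepsilon^{-3/2}$ term from the time complexity, for every sparsity level and every profile of worker speeds (Corollary 4.2).
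- We prove a lower bound without logarithmic losses for arbitrary randomized algorithms and arbitrary messages of $b$ bits (Theorem 4.3).
- We match it in the same bit model, which determines the minimax time up to a constant (Corollary 4.4).

### 1.2 Related work

**Local training.** Koloskova et al. (2020) give the standard non-convex rate for dense Local SGD. Separate local and server stepsizes appear in Karimireddy et al. (2020). Fradin et al. (2025) show that they let dense, blocking Local SGD match the time complexity of Minibatch SGD. We borrow this device. The complexity in Corollary 4.2 is thus known to be attainable by dense methods. What is new is that sparse, overlapped averaging attains it, and that it is exactly optimal.

**Compression and overlap.** Our description of local models through a shared vector and private residuals follows the error-reset analysis of Xie et al. (2020), whose bound also has a $G^2H^2/p^2$ term. Virtual iterates, and the separation of a residual into signal and noise, are used for error feedback by Stich and Karimireddy (2020). Anchor models and delayed corrections for overlap appear in Wang et al. (2020) and Zhu et al. (2021). Douillard et al. (2025) apply an outer optimizer to model fragments in practice.

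**Lower bounds.** Randomly rotated chain functions underlie the bounds of Carmon et al. (2020) and Arjevani et al. (2023), and we build on them. Revealing hidden directions one stage at a time goes back to Nemirovski (1994). For homogeneous data and dense messages, Woodworth (2021) and Tyurin and Richtárik (2024) determine the complexity up to logarithms. The closest results are Tyurin (2025), for a server with random sparsification, and Tyurin (2026), for general graphs. They concern zero-respecting methods and lose up to $\log^6(n+1)$ and $\log^{14}(n+1)$, respectively.

## 2 Problem setup

We minimize $f:\mathbb R^d\to\mathbb R$ from a point $x^0$ and seek a random $x$ with $\mathbb E\|\nabla f(x)\|^2\le\varepsilon$. We use the assumptions of Maziane et al. (2026), except for their bound $\mathbb E\|g_i(x,\xi)\|^2\le G^2$.

**Assumption 2.1 (Timing).** Worker $i$ needs $\tau_i\in\mathbb N$ seconds per stochastic gradient. A communication phase lasts $\zeta$ seconds, where $\zeta$ is a nonnegative integer multiple of $\tau:=\operatorname{lcm}(\tau_1,\dots,\tau_n)$.

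**Assumption 2.2 (Objective).** The gradient of $f$ is $L$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.

**Assumption 2.3 (Stochastic gradients).** For all $i$ and $x$,
$$\mathbb E\,g_i(x,\xi)=\nabla f(x),\qquad \mathbb E\|g_i(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .$$
Each evaluation uses a fresh sample. Samples, masks and any other random choices are mutually independent.

We write $\tau_{\min}:=\min_i\tau_i$ and $\tau_H:=n/\sum_i\tau_i^{-1}$.

## 3 LOSCAR-SGD with a server stepsize

Fix integers $M\ge1$ and $1\le K\le d$, and put
$$N_i:=\frac{M\tau}{\tau_i},\qquad Q_i:=\frac{\zeta}{\tau_i},\qquad H_i:=N_i+Q_i,\qquad p:=\frac Kd,\qquad q:=1-p .$$
The server keeps an *anchor* $a^r$, which stores the last broadcast value of each coordinate.

> **Algorithm 1.** Input: local stepsize $\eta>0$ and server stepsize $\lambda>0$. Set $a^0=x_i^0=x^0$. For $r=0,1,\dots$:
>
> 1. Draw a uniform $K$-subset $S_r\subseteq[d]$, shared by all workers. Let $P_r$ project onto these coordinates.
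> 2. Worker $i$ takes $N_i$ SGD steps from $x_i^r$, reaches $y_i^r$, and sends $P_ry_i^r$.
> 3. During the communication phase it takes $Q_i$ more steps and reaches $z_i^r$.
> 4. With $\bar y^r:=\frac1n\sum_iy_i^r$, the server sets $v^r=\lambda P_r(\bar y^r-a^r)$ and $a^{r+1}=a^r+v^r$. It broadcasts $P_ra^{r+1}$.
> 5. Worker $i$ sets $x_i^{r+1}=z_i^r+P_r(a^{r+1}-y_i^r)$.

We measure progress at
$$\hat x^r:=a^r+\lambda(\bar x^r-a^r),\qquad \bar x^r:=\frac1n\sum_ix_i^r .$$

**Special cases.** For $\lambda=1$ we have $P_ra^{r+1}=P_r\bar y^r$ and $\hat x^r=\bar x^r$. This is exactly LOSCAR-SGD with its usual output. Other values of $\lambda$ change neither the workers' code nor the message size.

**Rounded broadcasts.** To compare with a lower bound in bits, we also use a *rounded version*. The server replaces $v^r$ by an unbiased rounding $v^r+o^r$ supported on $S_r$. It broadcasts this increment, and each worker updates its own copy of the anchor. Appendix A.5 specifies the rounding.

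## 4 Theory

Let $\bar H:=\frac1n\sum_iH_i$ and $H_{\max}:=\max_iH_i$, and define
$$W_i:=qN_i+Q_i,\qquad \Phi:=\frac1{n\bar H}\sum_{i=1}^nH_i\Big(H_i-1+\frac{2W_i}{p}\Big)\le\frac{3H_{\max}}p .$$

**Theorem 4.1 (Convergence guarantee).** *Let Assumptions 2.1–2.3 hold, and suppose that*
$$\eta\le\frac{p}{16LH_{\max}},\qquad \lambda\eta\le\frac{p}{16L\bar H}.$$
*Then for every $R\ge1$, Algorithm 1 satisfies*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(\hat x^r)\|^2\le\frac{2\Delta}{\lambda\eta\bar HR}+\frac{3L\lambda\eta\sigma^2}{n}+3L^2\eta^2\sigma^2\Phi. \tag{1}$$

**Interpretation.** For $\lambda=1$ and $\eta\le1/(8LH_{\max})$, Maziane et al. (2026) prove the bound
$$\frac{4\Delta}{\eta\bar HR}+\frac{4L\eta\sigma^2}{n}+\frac{6L^2\eta^2G^2X}{n\bar H}, \tag{2}$$
with $X$ recalled in Appendix A.6. We check there that each term of (1) is at most its counterpart in (2). For $p\le1/2$, the last term is smaller by a factor of at least $G^2H_{\max}/(6\sigma^2p)$.

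Our stepsize range is narrower. For equal speeds and $p\le1/2$, however, (2) exceeds $G^2/171$ outside our range, so it is within a constant of the trivial bound $G^2$.

The first two terms of (1) depend on the stepsizes only through $\lambda\eta$, and the third only through $\eta$. The drift can therefore be reduced without slowing the descent.

**Special cases.** Take equal speeds, $K=d$, $\zeta=0$ and $\lambda=1$. Then $\Phi=M-1$, and (1) is the standard Local SGD bound (Koloskova et al., 2020). For $M=1$ it is the Minibatch SGD bound.

**Time complexity.** Tuning the two stepsizes separately gives the following result. Fractions with zero denominator are read as $+\infty$.

**Corollary 4.2 (Time complexity; proof in Appendix A.5).** *Let Assumptions 2.1–2.3 hold and let $\varepsilon\le L\Delta$. Set*
$$\gamma=\min\Big\{\frac{p}{80Ln\bar H},\frac{\varepsilon}{44L\sigma^2}\Big\},\qquad \eta=\min\Big\{\frac p{16LH_{\max}},\frac{\sqrt\varepsilon}{L\sigma\sqrt{12\Phi}}\Big\},$$
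*$\lambda=n\gamma/\eta$ and $R=\lceil8\Delta/(\gamma n\bar H\varepsilon)\rceil$. For $\hat r$ uniform on $\{0,\dots,R-1\}$, we have $\mathbb E\|\nabla f(\hat x^{\hat r})\|^2\le\varepsilon$. The running time is*
$$\mathcal O\Big(\frac{L\Delta}{\varepsilon}\Big(\frac{M\tau+\zeta}{p}+\frac{\tau_H\sigma^2}{n\varepsilon}\Big)\Big). \tag{3}$$
*The rounded version reaches the same accuracy in the same time, with broadcasts of $4K+\lceil\log_2(2+\log_2R)\rceil$ bits.*

For $p\le1/2$ and any worker speeds, (2) needs $\Omega(L\Delta G/(p\varepsilon^{3/2}))$ rounds. The first term of (3) improves on this by a factor of order $G/\sqrt\varepsilon$.

**Lower bound.** We compare (3) with the following class of methods. Here $\tau_i$ and $\zeta$ may be any positive reals, and $b\in\{1,2,\dots,\infty\}$.

A *$b$-bit protocol* has a shared random seed and a schedule fixed in advance. The schedule lists query times for each worker $i$, at least $\tau_i$ apart; starting times of communication phases, at least $\zeta$ apart; and a final time.

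- A query issued by worker $i$ at time $t$ is answered with a stochastic gradient at time $t+\tau_i$. The query point is a function of the seed and of the answers and messages that this worker has received by time $t$.
- A phase starting at time $t$ gives each worker its own $b$-bit message at time $t+\zeta$. The message is a function of the seed and of all answers received by *all* workers by time $t$. For $b=\infty$, messages are unrestricted.
- The output is a function of the seed and of all answers received by the final time.

All these functions are arbitrary measurable maps. In particular, the uplink has unlimited capacity, and local steps, overlap and any compressor are allowed. Define
$$\mathcal T^\star:=\frac{L\Delta}{\varepsilon}\min\Big\{\zeta\Big(1+\frac db\Big)+\tau_{\min}+\frac{\tau_H\sigma^2}{n\varepsilon},\ \ \tau_{\min}\Big(1+\frac{\sigma^2}{\varepsilon}\Big)\Big\}.$$

**Theorem 4.3 (Lower bound; proof in Appendices A.7–A.8).** *There are absolute constants $c,C>0$ with the following property. Suppose that*
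$$\frac{L\Delta}\varepsilon\ge C,\qquad d\ge C\,\frac{L\Delta}{\varepsilon}\log\Big(n\,\frac{L\Delta}{\varepsilon}\Big(1+\frac{\sigma^2}\varepsilon\Big)\Big). \tag{4}$$
*For every $b$-bit protocol with final time at most $c\,\mathcal T^\star$, there is a problem on $\mathbb R^d$ satisfying Assumptions 2.2 and 2.3, with $x^0=0$, on which the output has $\mathbb E\|\nabla f(x)\|^2>\varepsilon$.*

The hard function has $T\asymp L\Delta/\varepsilon$ hidden directions that must be found in order. In the usual rotated chain, queries can have norm $\sqrt T$, so correlation $1/\sqrt T$ with one direction already exposes the next. Our function exposes the next direction only at *constant* correlation. To reach it, a worker needs $\Omega(\sigma^2/\varepsilon)$ samples of its own or $\Omega(d)$ received bits, except with probability $e^{-\Omega(d)}$. This probability is small enough that a union bound over workers costs nothing in the rate.

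**Corollary 4.4 (Minimax time).** *Let Assumption 2.1 hold with $\zeta>0$. Assume (4) and $b\ge C\log\log(d+\sigma^2/\varepsilon)$, with $C$ a large enough absolute constant. Then the minimax time of $b$-bit protocols is $\Theta(\mathcal T^\star)$. It is attained by the better of the rounded Algorithm 1 and SGD on the fastest worker.*

*Proof.* Take $M=1$ and $K=\min\{d,\lfloor b/8\rfloor\}$. By (4), $R=\mathcal O((d+\sigma^2/\varepsilon)^2)$, so the broadcasts in Corollary 4.2 fit in $b$ bits. Since $\tau\le\zeta$, we have $(\tau+\zeta)/p=\mathcal O(\zeta(1+d/b))$, and (3) gives the first entry of the minimum. Single-worker SGD takes $\mathcal O(L\Delta/\varepsilon+L\Delta\sigma^2/\varepsilon^2)$ steps (Ghadimi and Lan, 2013), which gives the second. Theorem 4.3 is the converse. ∎

If sending one fixed-precision coordinate takes $\tau_{\rm s}$ seconds, then $\zeta=\tau_{\rm s}$ and $b=\mathcal O(1)$ give the term $\tau_{\rm s}dL\Delta/\varepsilon$ of Tyurin (2025), now without logarithmic losses and for every compressor. Taking $b=\infty$ gives a bound without logarithmic losses for dense intermittent communication.

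## 5 Conclusion

LOSCAR-SGD converges without a second-moment bound, and its drift depends only on the gradient variance. With a server stepsize, it is optimal up to a constant whenever cooperation beats a single worker.

The lower bound assumes a server topology, a fixed schedule, one query per sample, and a dimension that exceeds $L\Delta/\varepsilon$ by a logarithmic factor. We have not shown that the drift term in (1) is unavoidable when $\lambda=1$. Heterogeneous data, general networks and an experimental study are left for future work.

## Appendix A. Proofs

### A.1 Within-round dynamics

Put $m:=n\bar H$ and $\gamma:=\lambda\eta/n$. For $0\le t<H_i$, let $w_{i,t}^r$ be the query points of worker $i$ in round $r$. Write the corresponding stochastic gradients as $g_{i,t}^r=\nabla f(w_{i,t}^r)+\nu_{i,t}^r$, and set
$$U_i^r:=\sum_{t<N_i}g_{i,t}^r,\qquad \tilde U_i^r:=\sum_{N_i\le t<H_i}g_{i,t}^r .$$

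We treat both versions of the algorithm together by writing $a^{r+1}=a^r+v^r+o^r$. The error $o^r$ is supported on $S_r$ and has mean zero given the past and the samples and mask of round $r$. In the exact version, $o^r=0$. All second moments are finite by induction, since $\nabla f$ is Lipschitz.

Order the samples lexicographically by $(r,i,t)$. Each $\nu_{i,t}^r$ has mean zero given the earlier samples, all masks and all rounding coins. Distinct noise vectors are therefore orthogonal in $L^2$, even after multiplication by matrices that depend only on the masks.

**Lemma A.1 (Exact evolution).** *Define residuals by $e_i^0=0$ and*
$$e_i^{r+1}=(I-P_r)(e_i^r+U_i^r)+\tilde U_i^r. \tag{5}$$
*Then $x_i^r=a^r-\eta e_i^r$ and $\hat x^r=a^r-\gamma\sum_ie_i^r$. Moreover,*
$$v^r=-\gamma P_r\sum_i(e_i^r+U_i^r),\qquad \hat x^{r+1}=\hat x^r-\gamma\sum_{i,t}g_{i,t}^r+o^r .$$

*Proof.* Suppose $x_i^r=a^r-\eta e_i^r$, as holds for $r=0$. Then $y_i^r=a^r-\eta(e_i^r+U_i^r)$, and the formulas for $\hat x^r$ and $v^r$ follow. Since $(I-P_r)a^{r+1}=(I-P_r)a^r$,
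$$x_i^{r+1}=P_ra^{r+1}+(I-P_r)y_i^r-\eta\tilde U_i^r=a^{r+1}-\eta e_i^{r+1}.$$
This completes the induction. Finally, substitute (5) into $\hat x^{r+1}-\hat x^r=v^r+o^r-\gamma\sum_i(e_i^{r+1}-e_i^r)$. ∎

### A.2 Residual bound

For random variables $Y^r$, write $\mathsf{Av}\,Y^r:=\frac1R\sum_{r<R}\mathbb E\,Y^r$. Define
$$\Gamma_i:=\mathsf{Av}\sum_{t<H_i}\|\nabla f(w_{i,t}^r)\|^2,\qquad\Gamma:=\sum_i\Gamma_i .$$
A subscript $\mathcal I\subseteq[n]$ denotes a sum over $i\in\mathcal I$.

**Lemma A.2 (Residual bound).** *For every $\mathcal I\subseteq[n]$,*
$$\mathsf{Av}\|e_{\mathcal I}^r\|^2\le\frac{2\sigma^2W_{\mathcal I}}p+\frac{8W_{\mathcal I}\Gamma_{\mathcal I}}{p^2}.$$

*Proof.* Recursion (5) is linear, so $e_{\mathcal I}^r=\pi^r+\mu^r$, where $\pi^r$ is driven by the noise vectors and $\mu^r$ by the true gradients. The mask $S_r$ is independent of $\pi^r$, $\mu^r$ and all gradients of round $r$. Also, $\mathbb E\|(I-P_r)y\|^2=q\|y\|^2$ for fixed $y$.

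Orthogonality of the noise gives $\mathbb E\|\pi^{r+1}\|^2\le q\,\mathbb E\|\pi^r\|^2+\sigma^2W_{\mathcal I}$. Hence $\mathbb E\|\pi^r\|^2\le\sigma^2W_{\mathcal I}/p$.

Write $|Y|:=(\mathbb E\|Y\|^2)^{1/2}$. The triangle inequality gives $|\mu^{r+1}|\le\sqrt q\,|\mu^r|+c_r$, where
$$c_r:=\sum_{i\in\mathcal I}\Big(\sqrt q\sum_{t<N_i}|\nabla f(w_{i,t}^r)|+\sum_{N_i\le t<H_i}|\nabla f(w_{i,t}^r)|\Big).$$
By Cauchy–Schwarz, $\sum_{r<R}c_r^2\le RW_{\mathcal I}\Gamma_{\mathcal I}$. Since $\mu^0=0$, the triangle inequality in $\ell^2$ gives
$$(1-\sqrt q)\Big(\sum_{r<R}|\mu^r|^2\Big)^{1/2}\le\Big(\sum_{r<R}c_r^2\Big)^{1/2}.$$
As $1-\sqrt q\ge p/2$, we obtain $\mathsf{Av}\|\mu^r\|^2\le4W_{\mathcal I}\Gamma_{\mathcal I}/p^2$. Now use $\|\pi+\mu\|^2\le2\|\pi\|^2+2\|\mu\|^2$. ∎

### A.3 Descent inequality

Define
$$A:=\mathsf{Av}\|\nabla f(\hat x^r)\|^2,\qquad V:=\mathsf{Av}\sum_{i,t}\|w_{i,t}^r-\hat x^r\|^2,\qquad Z:=\mathsf{Av}\|o^r\|^2 .$$

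**Lemma A.3 (Descent).**
$$A+(1-2L\gamma m)\frac\Gamma m\le\frac{2\Delta}{\gamma mR}+2L\gamma\sigma^2+\frac{L^2V}m+\frac{LZ}{\gamma m}.$$

*Proof.* Lemma A.1, smoothness and unbiasedness give
$$\mathbb Ef(\hat x^{r+1})\le\mathbb Ef(\hat x^r)-\gamma\sum_{i,t}\mathbb E\langle\nabla f(\hat x^r),\nabla f(w_{i,t}^r)\rangle+\frac{L\gamma^2}2\mathbb E\Big\|\sum_{i,t}g_{i,t}^r\Big\|^2+\frac L2\mathbb E\|o^r\|^2 .$$
For all $x$ and $w$,
$$2\langle\nabla f(x),\nabla f(w)\rangle\ge\|\nabla f(x)\|^2+\|\nabla f(w)\|^2-L^2\|x-w\|^2 .$$
The sum over $(i,t)$ has $m$ terms, so $\mathsf{Av}\|\sum_{i,t}g_{i,t}^r\|^2\le2m(\Gamma+\sigma^2)$. Averaging over $r$ yields
$$-\frac\Delta R\le-\frac\gamma2(mA+\Gamma-L^2V)+L\gamma^2m(\Gamma+\sigma^2)+\frac{LZ}2 .$$
Multiply by $2/(\gamma m)$ and rearrange. ∎

### A.4 Proof of Theorem 4.1

By Lemma A.1,
$$w_{i,t}^r-\hat x^r=-\eta e_i^r-\eta\sum_{s<t}g_{i,s}^r+\gamma e_{[n]}^r .$$
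We have $\mathsf{Av}\|\sum_{s<t}g_{i,s}^r\|^2\le2t(\sigma^2+\Gamma_i)$. Apply Lemma A.2 to $\{i\}$ and to $[n]$, and use $W_i\le H_i$:
$$
\begin{aligned}
V&\le3\eta^2\sum_iH_i\Big[\frac{2\sigma^2W_i}p+\frac{8W_i\Gamma_i}{p^2}+(H_i-1)(\sigma^2+\Gamma_i)\Big]+3\gamma^2m\Big[\frac{2\sigma^2m}p+\frac{8m\Gamma}{p^2}\Big]\\
&\le3\eta^2\sigma^2m\Phi+\frac{6\gamma^2m^2\sigma^2}p+\frac{27\eta^2H_{\max}^2+24\gamma^2m^2}{p^2}\,\Gamma .
\end{aligned}
$$
The stepsize conditions say that $L\eta H_{\max}\le p/16$ and $L\gamma m\le p/16$. Therefore
$$\frac{L^2V}m\le3L^2\eta^2\sigma^2\Phi+L\gamma\sigma^2+\frac{51}{256}\frac\Gamma m .$$
Since $1-\frac18-\frac{51}{256}\ge\frac12$, Lemma A.3 gives
$$A+\frac\Gamma{2m}\le\frac{2\Delta}{\gamma mR}+3L\gamma\sigma^2+3L^2\eta^2\sigma^2\Phi+\frac{LZ}{\gamma m}. \tag{6}$$
With $Z=0$, this implies (1). ∎

### A.5 Proof of Corollary 4.2

The chosen parameters meet the stepsize conditions and satisfy
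$$\frac{2\Delta}{\gamma mR}\le\frac\varepsilon4,\qquad11L\gamma\sigma^2\le\frac\varepsilon4,\qquad3L^2\eta^2\sigma^2\Phi\le\frac\varepsilon4. \tag{7}$$
Thus $A\le\varepsilon$ in the exact version. Moreover,
$$\frac{640L\Delta}\varepsilon\le R\le1+\frac{640L\Delta}{p\varepsilon}+\frac{352L\Delta\sigma^2}{m\varepsilon^2}.$$
A round lasts $M\tau+\zeta=m\tau_H/n$ seconds, which gives (3).

**The rounding.** Put $\vartheta^2:=\gamma m\varepsilon/(8L)$. Let $k_r\ge0$ be the least integer with $\|v^r\|\le2^{k_r}\vartheta$, and let $h:=2^{k_r}\vartheta/\sqrt K$. Round each coordinate in $S_r$ to an adjacent multiple of $h$, at random and without bias. The conditional second moment of $o^r$ is at most
$$Kh^2/4=4^{k_r-1}\vartheta^2\le\|v^r\|^2+\vartheta^2 .$$
The absolute values of the resulting $K$ integers sum to at most $\|v^r\|_1/h+K\le2K$. Writing each in unary, with a sign bit and a stop bit, takes at most $4K$ bits.

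**Accuracy.** First allow $k_r$ to be unbounded, and let $Y:=\mathsf{Av}\|v^r\|^2$. Lemmas A.1 and A.2 and the independence of the mask give
$$Y\le\gamma^2p\Big[\frac{4\sigma^2m}p+\frac{16m\Gamma}{p^2}+4m(\sigma^2+\Gamma)\Big]\le\gamma^2m\Big(8\sigma^2+\frac{20\Gamma}p\Big).$$
Since $L\gamma m\le p/80$, it follows that $LY/(\gamma m)\le8L\gamma\sigma^2+\Gamma/(4m)$. Insert $Z\le Y+\vartheta^2$ into (6) and use (7):
$$A+\frac\Gamma{4m}\le\frac{7\varepsilon}8 .$$
In turn, $LY/(\gamma m)\le2\varepsilon$, that is, $Y\le16\vartheta^2$.

**The exponent.** By Markov's inequality, the probability that $k_r>\lceil\log_2R\rceil$ for some $r<R$ is at most $RY/(R\vartheta)^2\le16/R$. On this event the server abandons the run and outputs $x^0$. Since $\|\nabla f(x^0)\|^2\le2L\Delta$, this adds at most $32L\Delta/R\le\varepsilon/20$ to the expected squared gradient norm. Otherwise every exponent fits in $\lceil\log_2(2+\log_2R)\rceil$ bits. ∎

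### A.6 Comparison with the earlier bound

In (2),
$$X=\sum_i\sum_{t<H_i}t^2+\frac{H_{\max}}{1-c}\sum_i(BN_i^2+DQ_i^2),$$
where $\alpha,\beta>0$, $c=q(1+\alpha)(1+\beta)<1$, $B=q(1+\beta)(1+1/\alpha)$ and $D=1+q/\beta$.

Since $B\ge q$, $D\ge1$ and $1-c\le p$, we have $X\ge m\Phi/2$. Under the second-moment bound one may take $\sigma\le G$. Hence (1) with $\lambda=1$ is at most (2), term by term.

Now let $p\le1/2$. The condition $c<1$ forces $\alpha,\beta<p/q$. Thus $B\ge q/p\ge1/(2p)$ and $D\ge1+q^2/p\ge1/(2p)$, so
$$X\ge\frac{H_{\max}}{4p^2}\sum_iH_i^2\ge\frac{m\bar H^2}{4p^2}.$$
The first inequality and $m\Phi\le3\sum_iH_i^2/p$ give the factor $G^2H_{\max}/(6\sigma^2p)$. The second shows that the last term of (2) is at least $\frac32(L\eta G\bar H/p)^2$. For equal speeds and $\eta>p/(16L\bar H)$, this exceeds $G^2/171$. For any speeds, making (2) at most $\varepsilon$ requires $\eta\bar H\le p\sqrt\varepsilon/(LG)$, and so $R\ge4L\Delta G/(p\varepsilon^{3/2})$.

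### A.7 The hard function

Fix a nondecreasing $C^\infty$ function $s$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a constant $\delta\in(0,1/20]$ chosen below, define
$$\psi(t):=s(t-1),\qquad\chi(t):=1-s(8t-1),\qquad\varrho(t):=t^2\big(1-s(t/\delta-1)\big),$$
$$\varphi(t):=3\int_{-\infty}^ts(y/\delta-2)\,s(3-y)\,dy .$$
We use the following properties.

- $\psi$ is nondecreasing, equals $0$ for $t\le1$, and equals $1$ for $t\ge2$.
- $\chi$ equals $1$ for $t\le1/8$ and $0$ for $t\ge1/4$.
- $0\le\varrho(t)\le t^2$, with $\varrho(t)=t^2$ for $t\le\delta$ and $\varrho(t)=0$ for $t\ge2\delta$. By scaling, $\sup|\varrho''|$ does not depend on $\delta$.
- $\varphi$ is nondecreasing, $0\le\varphi\le9$, $\varphi=0$ for $t\le2\delta$, and $\varphi'=3$ on $[3\delta,2]$.

Let $u_1,\dots,u_T\in\mathbb R^d$ be orthonormal. From now on, $x_j:=\langle u_j,x\rangle$ for $j\ge1$, and $x_0:=2$. Let $\Pi_J$ project onto the orthogonal complement of $u_1,\dots,u_J$. For $0\le J\le T$ and $1\le k\le J$, set
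$$D_{J,k}(x):=\sum_{1\le l<k}(2-x_l)_+^2+x_k^2+\sum_{k<l\le J}\varrho(x_l)+\|\Pi_Jx\|^2,$$
$$\Lambda_J(x):=\sum_{j=1}^J\psi(x_{j-1})\varphi(x_j),\qquad B_J(x):=\sum_{k=1}^J\chi(D_{J,k}(x))\,x_k,$$
$$h_J(x):=\tfrac12\|x\|^2-\chi\big(\|x\|^2/\rho^2\big)\big(\Lambda_J(x)+4\delta B_J(x)\big).$$
The function $h_J$ depends only on $u_1,\dots,u_J$. The chain $\Lambda_J$ is flat near $x_j=0$, so it reveals no new direction. The terms of $B_J$ supply the missing slope, but only where $D_{J,k}$ is small.

**Lemma A.4 (Hard function).** *There are absolute constants $\delta\in(0,1/20]$ and $\ell,C_\rho\ge1$ such that the following statements hold with $\rho=C_\rho\sqrt T$.*

1. *$\nabla h_T$ is $\ell$-Lipschitz, and $h_T(0)-\inf h_T\le10T$.*
2. *$\|\nabla h_J(x)-\nabla h_{J-1}(x)\|\le\ell$ for all $x$ and all $1\le J\le T$.*
3. *If $\|x\|\ge\rho$ or $x_T<2$, then $\|\nabla h_T(x)\|\ge\delta$.*
4. *Let $1\le J<T$. Then $\nabla h_T(x)=\nabla h_J(x)$ if $\|x\|\ge\rho$. The same holds if $x_J\le\frac12\|\Pi_{J-1}x\|$ and $x_l<\delta$ for all $l>J$.*

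*Proof.* **Step 1: the choice of $\delta$.** If $D_{J,k}(x)\le1/4$, then $|x_k|\le1/2$ and $x_l\ge3/2$ for all $l<k$. The closed sets $\{D_{J,k}\le1/4\}$, $k=1,\dots,J$, are therefore pairwise disjoint. Near any point, at most one summand of $B_J$ is nonzero.

Each $D_{J,k}$ is nonnegative and separable in an orthonormal basis. Its gradient is $C_0$-Lipschitz for an absolute constant $C_0$, and hence $\|\nabla D_{J,k}\|^2\le2C_0D_{J,k}$. Thus both $x_k$ and $\nabla D_{J,k}$ are bounded on the support of the $k$-th summand.

By the product rule, there is a constant $C_1$, independent of $\delta$, $J$ and $d$, such that $\|\nabla B_J\|\le C_1$ and $\nabla B_J$ is $C_1$-Lipschitz. The Lipschitz bound holds locally, and therefore globally. Also, $|B_J|\le1/2$. Fix $\delta:=\min\{1/20,\,1/(32C_1)\}$.

**Step 2: claims 1 and 2.** In the basis $(u_j)$, the gradient of $\Lambda_J$ has bounded entries, and its Hessian is tridiagonal with bounded entries. So $F_J:=\Lambda_J+4\delta B_J$ satisfies $|F_J|\le10T$ and $\|\nabla F_J\|=\mathcal O(\sqrt T)$, and $\nabla F_J$ is $\mathcal O(1)$-Lipschitz.

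Let $\kappa(x):=\chi(\|x\|^2/\rho^2)$. Uniformly over $\rho\ge\sqrt T$, we have $\|\nabla\kappa\|=\mathcal O(T^{-1/2})$ and $\|\nabla^2\kappa\|=\mathcal O(T^{-1})$. Consequently, $\nabla(\kappa F_J)$ is $\mathcal O(1)$-Lipschitz and has norm at most $C_2\sqrt T$, with $C_2$ independent of $\rho$. Fix $C_\rho:=\sqrt8\,(C_2+1)$.

Claim 1 follows, since $h_T(0)=0$ and $h_T\ge-10T$. For claim 2, observe that
$$F_J-F_{J-1}=\psi(x_{J-1})\varphi(x_J)+4\delta(B_J-B_{J-1}).$$
This function and its gradient are bounded by absolute constants, and the same is true of $\kappa$.

**Step 3: claim 3.** If $\|x\|\ge\rho/\sqrt8$, then $\|\nabla h_T(x)\|\ge\|x\|-C_2\sqrt T\ge1$. Otherwise $\kappa=1$ near $x$, and
$$\nabla h_T(x)=g-4\delta\nabla B_T(x),\qquad g:=x-\nabla\Lambda_T(x).$$
If $\|g\|\ge1/4$, then $\|\nabla h_T(x)\|\ge1/4-4\delta C_1\ge1/8\ge\delta$.

Assume now that $\|g\|<1/4$. We have $\Pi_Tg=\Pi_Tx$ and
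$$g_l=x_l-\psi(x_{l-1})\varphi'(x_l)-\psi'(x_l)\varphi(x_{l+1}),$$
where the last term is absent for $l=T$. In particular, $g_l=x_l$ whenever $x_l\le2\delta$.

Let $k\ge1$ be the first index with $x_k<2$. Then $g_k\le x_k-\varphi'(x_k)$. If $x_k\ge3\delta$, this is below $-1$, which contradicts $\|g\|<1/4$. Hence $x_k<3\delta$, and so $x_k^2\le g_k^2+9\delta^2$. Also, $\varrho(x_l)\le g_l^2$ for every $l$. It follows that
$$D_{T,k}(x)\le\|g\|^2+9\delta^2<\tfrac1{16}+\tfrac9{400}<\tfrac18 .$$
Thus $B_T=\langle u_k,\cdot\rangle$ near $x$, and $\langle\nabla h_T(x),u_k\rangle=g_k-4\delta\le x_k-4\delta<-\delta$.

**Step 4: claim 4.** If $\|x\|\ge\rho$, both gradients equal $x$. Otherwise assume the second condition. The inequalities $x_l<\delta$ for $l>J$ persist near $x$. There, $\Lambda_T=\Lambda_J$ and $D_{T,k}=D_{J,k}$ for all $k\le J$. It remains to show that $D_{T,k}(x)>1/4$ for every $k>J$.

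For $k\ge J+2$, we have $D_{T,k}(x)\ge(2-x_{J+1})^2>1/4$. For $k=J+1$,
$$D_{T,J+1}(x)\ge(2-x_J)_+^2+\|\Pi_Jx\|^2 .$$
If the right side were at most $1/4$, then $x_J\ge3/2$ and $\|\Pi_{J-1}x\|\le x_J+1/2<2x_J$. This contradicts the assumption. ∎

### A.8 Proof of Theorem 4.3

**Step 1: the instance.** Put
$$T:=\Big\lfloor\frac{\delta^2L\Delta}{40\ell\varepsilon}\Big\rfloor,\qquad\omega:=\frac{2\ell\sqrt\varepsilon}{\delta L},\qquad f_J(x):=\frac{L\omega^2}\ell\,h_J(x/\omega),\qquad k_0:=\frac{\delta^2\sigma^2}{256\,\ell^2\varepsilon}.$$
By (4), we may assume $T\ge2$ and $d\ge2T$. Lemma A.4(1) shows that $f:=f_T$ satisfies Assumption 2.2. Moreover, $\nabla f_J(x)=(2\sqrt\varepsilon/\delta)\nabla h_J(x/\omega)$.

The oracle returns $\nabla f(x)+\xi$ with $\xi\sim\mathcal N(0,\sigma^2I/d)$, so Assumption 2.3 holds. Draw $(u_1,\dots,u_T)$ uniformly among orthonormal frames. Given $u_1,\dots,u_J$, each later $u_l$ is uniform on the unit sphere of the range of $\Pi_J$, which has dimension at least $d/2$.

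We use the spherical cap bound (Ball, 1997, Lemma 2.2). For $u$ uniform on the unit sphere of $\mathbb R^{d'}$, a fixed vector $y$ and $0\le t<1$,
$$\mathbb P\big(\langle u,y\rangle>t\|y\|\big)\le e^{-d't^2/2}. \tag{8}$$

**Step 2: few samples do not reveal a direction.** Call $x$ *$J$-aligned* if $x_J>\frac12\|\Pi_{J-1}x\|$. This property is invariant under positive scaling.

**Lemma A.5.** *Consider a procedure that knows $u_1,\dots,u_{J-1}$ and some randomness independent of the frame. It makes a fixed number $k\le k_0$ of adaptive queries to $\nabla f_J+\xi$, with fresh noise, and returns a point $x$. Then $x$ is $J$-aligned with probability at most $e^{-3d/128}$.*

*Proof.* Let $\mathbb P'$ be the law obtained when the queries are answered by $\nabla f_{J-1}+\xi$ instead. Under $\mathbb P'$, the point $x$ is independent of $u_J$ given $u_1,\dots,u_{J-1}$. By (8), it is $J$-aligned with probability at most $e^{-d/16}$. This settles the case $k=0$, which includes $\sigma=0$.

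Otherwise let $\mathcal L:=d\mathbb P/d\mathbb P'$. For two Gaussians with covariance $\sigma^2I/d$ and means $\mu,\mu'$, the likelihood ratio has second moment $\exp(d\|\mu-\mu'\|^2/\sigma^2)$. By Lemma A.4(2), $\|\mu-\mu'\|^2\le4\ell^2\varepsilon/\delta^2$ at every query. Conditioning on the frame and successively on the answers gives
$$\mathbb E'\mathcal L^2\le\exp\Big(\frac{4k_0d\,\ell^2\varepsilon}{\delta^2\sigma^2}\Big)=e^{d/64}.$$
By Cauchy–Schwarz, the probability under $\mathbb P$ is at most $e^{d/128}e^{-d/32}=e^{-3d/128}$. ∎

**Step 3: an idealized run.** Let $\theta:=\max\{\theta_1,\theta_2,\theta_3\}$, where
$$\theta_1:=\tau_{\min},\qquad\theta_2:=\frac{k_0\tau_H}n,\qquad\theta_3:=\min\Big\{k_0\tau_{\min},\ \zeta\max\Big\{1,\frac d{128b}\Big\}\Big\}.$$
Since $\theta\ge(\theta_1+\theta_2+\theta_3)/3$, we have $(T-1)\theta\ge c\,\mathcal T^\star$ for an absolute constant $c>0$. Consider a protocol with final time at most $(T-1)\theta$.

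For $J=1,\dots,T-1$, call $[(J-1)\theta,J\theta)$ *epoch $J$*. Only queries issued in these epochs can affect the output. The *idealized run* uses the same seed and noise vectors as the real run, but answers queries issued in epoch $J$ with $\nabla f_J+\xi$.

We claim that, in the idealized run, each query issued in epoch $J$ satisfies
$$\mathbb P(\text{the query point is }J\text{-aligned})\le e^{-d/64}. \tag{9}$$

Let $\mathcal F$ be generated by the seed, by $u_1,\dots,u_{J-1}$, and by the noise of the queries issued before epoch $J$. It determines the answers to those queries, and the messages of all phases that start before epoch $J$. Call an answer *new* if its query is issued and answered within epoch $J$. Call a phase *new* if it starts and ends within epoch $J$. Worker $i$ has fewer than $\theta/\tau_i$ new answers, and there are fewer than $\theta/\zeta$ new phases.

*Case $\theta=\theta_1$ or $\theta=\theta_2$.* The total number of new answers is zero in the first case and at most $\sum_i\theta_2/\tau_i=k_0$ in the second. Order them by issue time. Starting from $\mathcal F$, the whole system is then one procedure as in Lemma A.5, and (9) follows.

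*Case $\theta=\theta_3$.* Suppose the query belongs to worker $i$. This worker has at most $k_0$ new answers. Either $\theta\le\zeta$ and there is no new phase, or the new phases give it at most $b\theta/\zeta\le d/128$ bits in total.

For each possible value $\mathsf w$ of these bits, simulate worker $i$ alone. Start from $\mathcal F$, feed it $\mathsf w$ in place of the new messages, and answer its queries with $\nabla f_J$ plus its own noise vectors. Let $x(\mathsf w)$ be the resulting query point. For each fixed $\mathsf w$, Lemma A.5 applies to $x(\mathsf w)$. The actual query point is one of the $x(\mathsf w)$, however the server chose its messages. A union bound gives probability at most $2^{d/128}e^{-3d/128}\le e^{-d/64}$. This proves (9).

**Step 4: later directions stay hidden.** In the idealized run, a query point $x$ of epoch $J$ is a function of the seed, the noise and $u_1,\dots,u_J$. For each $l>J$, (8) therefore gives
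$$\mathbb P\big(\|x\|<\omega\rho\ \text{ and }\ x_l\ge\omega\delta\big)\le\exp\Big(-\frac{d\delta^2}{4C_\rho^2T}\Big). \tag{10}$$
The same bound holds for the output, with $l=T$.

Since $\tau_H/n\le\tau_{\min}$ and $k_0\le\sigma^2/\varepsilon$, we have $\theta\le\tau_{\min}(1+\sigma^2/\varepsilon)$. The epochs thus contain at most $N:=nT(1+\sigma^2/\varepsilon)$ queries. The probability that any event in (9) or (10) occurs is at most
$$(N+1)\Big(e^{-d/64}+Te^{-d\delta^2/(4C_\rho^2T)}\Big).$$
By (4), this is at most $1/2$ when $C$ is large enough.

**Step 5: conclusion.** Suppose none of these events occurs. By Lemma A.4(4), every idealized answer equals the true oracle's answer at the same point. By induction over the issue times, the two runs coincide. Their common output $x$ has $\|x\|\ge\omega\rho$ or $x_T<\omega\delta$, so Lemma A.4(3) gives $\|\nabla f(x)\|^2\ge4\varepsilon$.

Hence $\mathbb E\|\nabla f(x)\|^2\ge2\varepsilon$, where the expectation includes the random frame. Some fixed frame therefore satisfies the same inequality. ∎
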